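# The Cost of Scoring Sparse Context-Specific Systems with Large State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CSlearn algorithm of Rios, Markham and Solus scores a variable by listing all stagings whose contexts involve at most $\beta$ of its $n$ possible parents. For variables with $d$ states, the list has about $n^{1+d+\cdots+d^{\beta-1}}$ entries. We study how much of this cost can be avoided when $\beta$ is fixed and $d$ is large. For $\beta\ge4$, we compute the local order score and an optimal staging exactly, with $f(\beta,d)\,n^{O(d^{\beta-4})}$ operations. For $\beta\ge5$, we prove unconditionally that dynamic programs, modelled as monotone circuits, need $n^{\Omega(d^{\beta-4})}$ operations. In this model the exponent for optimizing the staging is thus determined up to a factor depending on $\beta$. For unrestricted algorithms and CS-BDeu scores computed from data, we locate two thresholds. When $d$ is part of the input, both tasks take polynomial time for $\beta\le2$ and are NP-hard for $\beta\ge3$. When $d$ is a parameter, both are fixed-parameter tractable for $\beta\le4$ and W[1]-hard for $\beta\ge5$. The algorithm rests on a structure theorem for irreducible subcube partitions.

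**Keywords:** structure learning, context-specific graphical model, CStree, subcube partition, monotone circuit, parameterized complexity.

## 1. Introduction

This paper studies the cost of scoring one variable when learning a context-specific model. Let $X_0$ be a categorical variable with a set $L$ of $n$ possible parents, each having at most $d$ states. A CStree (Duarte and Solus, 2021) partitions the outcomes of $L$ into *stages*, each obtained by fixing the values of some variables, and assigns one conditional distribution of $X_0$ to each stage. The partition is called a *staging*.

Rios, Markham and Solus (2024), cited below as RMS, learn large CStrees under the assumption that each stage fixes at most $\beta$ variables. Their algorithm CSlearn needs the sum of the marginal likelihoods of all such stagings, and a staging of maximum marginal likelihood. It obtains both by listing the stagings. RMS construct the list for $\beta=2$. They suggest $\beta=4$ for the ALARM data and $\beta\le10$ as a further goal.

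For $\beta\le2$ every staging is a decision tree, so a recursion over the root variable can replace the list. This fails for $\beta=3$.

**Example 1.** Let $a,b,c$ be variables, and let $A,B,C$ be nonempty proper subsets of their state spaces. Take the stages
$$\{a=i,b=j\}\ \ (i\in A,\ j\notin B),\qquad \{b=j,c=k\}\ \ (j\in B,\ k\notin C),\qquad \{c=k,a=i\}\ \ (k\in C,\ i\notin A),$$
and let each remaining outcome be its own stage. No variable is fixed in every stage, so there is no root on which to recurse. The binary case is a standard example (see Filmus et al., 2023).

We show that the list can nevertheless be avoided, and that doing so removes three powers of $d$ from the exponent of $n$. For $\beta\ge5$, monotone dynamic programs cannot remove more. The table summarizes the results. Here $\beta$ is fixed, implied constants depend on it, and $f$ is a computable function.

| $\beta$ | Exponent of $n$ in the list | Our algorithm | Lower bound |
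|---|---|---|---|
| $2$ | $d+1$ | $O(n^2d^2)$ | size of the score table |
| $3,4$ | $\Theta(d^{\beta-1})$ | $f(d)\,n^{O(1)}$ | NP-hard for unbounded $d$, even with $n=\beta+1$ |
| $\ge5$ | $\Theta(d^{\beta-1})$ | $f(d)\,n^{O(d^{\beta-4})}$ | W[1]-hard in $d$; monotone circuits need $n^{\Omega(d^{\beta-4})}$ gates |

Unless P = NP, the value $\beta=2$ used by CSlearn is therefore the last one that can be scored in polynomial time for arbitrary state spaces. Unless FPT = W[1], the value $\beta=4$ is the last one for which the exponent of the running time can be independent of $d$.

The upper bound comes from a structure theorem. For $\beta\ge4$, every irreducible staging has a set of $O(d^{\beta-4})$ variables outside which each stage fixes at most one variable. The same holds for every staging with nonzero Möbius value, which lets us compute sums as well as maxima. The circuit lower bound comes from an explicit family of stagings, and it shows that the order $d^{\beta-4}$ in the structure theorem is optimal. The longer proofs are in the Supplement.

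## 2. Connections to Related Work

Decision trees are a classical representation of context-specific independence (Boutilier et al., 1996), and Talvitie, Eggeling and Koivisto (2018) give exact algorithms for optimizing local models of this kind. CStree stagings are more general: they are arbitrary partitions of a product space into subcubes.

Such partitions have been counted by Alon, Balogh and Potapov (2024) and by Guo, Kuang and Wang (2026). For fixed $\beta$ and $d$, Tarannikov (2024, Corollary 3) proved that the number of partitions of $[d]^n$ into subcubes of codimension at most $\beta$ is asymptotic to $n^{(d^\beta-1)/(d-1)}$. This number is a factor in the running time of RMS (Theorem 2). Filmus et al. (2023) study irreducible partitions, including those over larger alphabets, with an emphasis on the number of parts. We are not aware of earlier work that determines how the cost of scoring depends on $d$.

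Several of our tools are known.

- The random marking in Supplement A adapts the disjoint-events proofs of set-pair inequalities in the style of Bollobás (1965).
- The passage from maxima to sums uses the complementation theorem of Crapo (1966).
- The circuit bound uses the exchange argument of Jerrum and Snir (1982), which Komarath, Pandey and Rahul (2020) applied to subgraph polynomials.
- The graph in Section 6 is a form of the wrapped butterfly. Curticapean et al. (2024) use related networks as hard subgraph patterns.
- Gluing partitions along a shared part appears in the merging construction of Filmus et al. (2023).

## 3. Models

Each $x\in L$ has state space $[d_x]$ with $2\le d_x\le d$. A *context* $C$ is a set of literals $x=u$ on distinct variables. We say that $C$ *uses* these variables and denote their set by $\operatorname{var}(C)$. The *stage* of $C$ is the set of outcomes satisfying its literals. Two contexts are *compatible* if their stages intersect, that is, if their union is a context.

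A *staging* $\mathbf s$ is a set of contexts, called its *members*, whose stages partition the outcomes. Let $\mathcal S_{L,\beta}$ be the set of stagings whose members have size at most $\beta$. Each such staging has at most $d^\beta$ members. To *split* $C$ by a variable $x\notin\operatorname{var}(C)$ is to replace it by the contexts $C\cup\{x=u\}$, $u\in[d_x]$.

Write $\mathbf s\le\mathbf t$ if $\mathbf s$ refines $\mathbf t$. The stagings form a finite lattice with top element $\top=\{\emptyset\}$. The meet of $\mathbf s$ and $\mathbf t$ consists of the unions of compatible pairs $C\in\mathbf s$, $D\in\mathbf t$. The set $\mathcal S_{L,\beta}$ is closed upwards. We write $\mu(\mathbf t)$ for the Möbius value $\mu(\mathbf t,\top)$, so that $\sum_{\mathbf t\ge\mathbf s}\mu(\mathbf t)$ equals $1$ if $\mathbf s=\top$ and $0$ otherwise.

A context $K$ is *closed* in $\mathbf s$ if every member compatible with $K$ contains $K$. Equivalently, the stage of $K$ is a union of stages of $\mathbf s$. Every closed context is a subset of a member. Replacing the members that contain a closed $K$ by $K$ itself gives a staging $\mathbf s/K\ge\mathbf s$.

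The members and $\emptyset$ are closed, and all other closed contexts are called *nontrivial*. A staging $\mathbf s\ne\top$ is *irreducible* if it has no nontrivial closed context. By repeatedly passing to $\mathbf s/K$, every staging other than $\top$ refines an irreducible one. We also need a weaker notion.

**Definition 1.** A staging $\mathbf s\neq\top$ is *entangled* if, for every nontrivial closed context $K$, there is a closed context $D$ with $K\not\subseteq D$ and $D\cup K\in\mathbf s$.

**Example 2.** Irreducible stagings are entangled. The staging consisting of all contexts $\{x=u,y=v\}$ is entangled but not irreducible: for $K=\{x=u\}$ take $D=\{y=v\}$, and symmetrically. A complete decision tree of depth two with distinct variables at all its nodes is not entangled.

## 4. Scoring Stagings under Context-Specific Sparsity

Given a positive weight $z_C$ for each context of size at most $\beta$, put
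$$Z=\sum_{\mathbf s\in\mathcal S_{L,\beta}}\ \prod_{C\in\mathbf s}z_C,\qquad M=\max_{\mathbf s\in\mathcal S_{L,\beta}}\ \prod_{C\in\mathbf s}z_C .$$

In CSlearn, $z_C$ is the Dirichlet marginal likelihood of the values of $X_0$ among the observations satisfying $C$. Under the CS-BDeu prior, each hyperparameter equals $\alpha$ divided by the number of joint outcomes of $X_0$ and $\operatorname{var}(C)$. We fix a rational equivalent sample size $\alpha>0$.

The *local order score* of RMS is $Z/(i|\mathcal S_{L,\beta}|)$, where $i$ is the index of the scored variable. The count $|\mathcal S_{L,\beta}|$ is the value of $Z$ at unit weights. The exact optimization phase of CSlearn finds a staging that attains $M$.

We model dynamic programs by *monotone circuits*. Their inputs are the weights and positive constants, and each gate has two arguments. The gates are $+$ and $\times$ in a circuit for $Z$, and $\max$ and $\times$ in a circuit for $M$. A circuit must be correct for all positive weights.

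**Theorem 1.** *Given the weights, one can compute $Z$, $M$ and a staging attaining $M$ with*

1. *$O(n^2d^2)$ operations if $\beta\le2$;*
2. *$f(\beta,d)\,n^{16^\beta d^{\beta-4}}$ operations if $\beta\ge4$, where $f$ is computable.*

*The bound for $\beta=4$ also holds for $\beta=3$. The computation of $M$ is a monotone circuit, while that of $Z$ uses subtraction.*

These bounds can replace the factor $|\mathcal S_{K,\beta}|d^\beta$ in Theorem 2 of RMS. Part 1 is a weighted form of their count for $\beta=2$. The new content is part 2.

**Theorem 2.** *Fix $\beta\ge5$ and $d\ge2$, and let every variable in $L$ have $d$ states. As $n\to\infty$, every monotone circuit for $Z$ or for $M$ has*
$$\Omega\big(n^{\lfloor d/2\rfloor^{\beta-4}/4}\big)$$
*gates, where the implied constant depends on $\beta$ and $d$.*

The next theorem applies to all algorithms, and its weights come from actual samples.

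**Theorem 3.** *Let the input be a sample of a binary variable $X_0$ and the variables in $L$, and use CS-BDeu weights. Consider the task of finding a staging that attains $M$, and the task of approximating the local order score within a factor of two.*

1. *For each fixed $\beta\ge3$, both tasks are NP-hard when $d$ is part of the input, even for $n=\beta+1$.*
2. *For each fixed $\beta\ge5$, both tasks are W[1]-hard with parameter $d$. More precisely, $k$-Clique reduces in polynomial time to instances with $d<8k$.*

**Remark 1.** The theorems concern the scoring of a given set $L$. They say nothing about which sets the optional screening phase of CSlearn produces. The factor $16^\beta$ is not optimized, and part 2 of Theorem 1 improves on the list only when $d$ is large relative to $\beta$.

## 5. A Scoring Algorithm

The algorithm first reduces both tasks to entangled stagings, and then uses their structure to evaluate the resulting recursions.

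### 5.1. Reduction to Entangled Stagings

We use the following consequence of the complementation theorem of Crapo (1966). In a finite lattice with $\mu(\hat0,\hat1)\ne0$, every element $a$ has a *complement*, meaning an element $b$ with $a\wedge b=\hat0$ and $a\vee b=\hat1$.

**Lemma 1.** *If $\mathbf s\ne\top$ and $\mu(\mathbf s)\ne0$, then $\mathbf s$ is entangled.*

*Proof.* Let $K$ be a nontrivial closed context, and let $\mathbf b$ be a complement of $\mathbf s/K$ in the interval $[\mathbf s,\top]$. If $K$ were closed in $\mathbf b$, then $\mathbf b/K\ne\top$ would lie above both $\mathbf b$ and $\mathbf s/K$. So some $D\in\mathbf b$ is compatible with $K$ and does not contain it. This $D$ is closed in $\mathbf s$, and $D\cup K\in\mathbf b\wedge(\mathbf s/K)=\mathbf s$. ∎

For a context $K$ with $|K|\le\beta$, let $\mathcal S(K)=\mathcal S_{L\setminus\operatorname{var}(K),\,\beta-|K|}$. Let $Z(K)$ and $M(K)$ be the sum and the maximum of $\prod_{C\in\mathbf s}z_{K\cup C}$ over $\mathbf s\in\mathcal S(K)$. Then $Z=Z(\emptyset)$ and $M=M(\emptyset)$.

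The stagings in $\mathcal S(K)$ that refine a given $\mathbf t\in\mathcal S(K)$ have total weight $\prod_{C\in\mathbf t}Z(K\cup C)$. Multiplying by $\mu(\mathbf t)$ and summing over $\mathbf t$ leaves only the weight $z_K$ of $\top$. By Lemma 1,
$$Z(K)=z_K-\sum_{\mathbf t\in\mathcal S(K)\text{ entangled}}\mu(\mathbf t)\prod_{C\in\mathbf t}Z(K\cup C).\tag{1}$$
Since every staging other than $\top$ refines an irreducible one,
$$M(K)=\max\Big\{z_K,\ \max_{\mathbf t\in\mathcal S(K)\text{ irreducible}}\ \prod_{C\in\mathbf t}M(K\cup C)\Big\}.\tag{2}$$
Each $K\cup C$ on the right is strictly larger than $K$.

### 5.2. Evaluation through Small Covers

A *cover* of a staging is a set $H\subseteq L$ such that each member uses at most one variable outside $H$.

**Theorem 4.** *Let $\beta\ge4$. Every entangled staging in $\mathcal S_{L,\beta}$, and hence every irreducible one, has a cover of size at most $\frac12\,16^\beta d^{\beta-4}$.*

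Two stagings have the same *shape* if they differ by a renaming of variables that preserves the numbers of states. For given $\beta$ and $d$ there are finitely many shapes, whatever the value of $n$. Once the variables of a cover are chosen, the remaining variables of a shape interact only through being distinct. This gives the following algorithm, analyzed in Supplement B.

> **Algorithm 1.**
> 1. List the entangled shapes for $\beta$ and $d$. For each, find its Möbius value and a smallest cover.
> 2. For the contexts $K$ with $|K|\le\beta$, in order of decreasing size, evaluate (1) and (2) one shape at a time. Enumerate only the choices of variables for the cover.
> 3. Return $Z(\emptyset)$ and $M(\emptyset)$.

## 6. Hard Instances

Let $\beta\ge5$ and $m=\beta-2$. Let $r\ge1$, and give all variables $d\ge2r$ states. We construct stagings that choose one variable at each vertex of a graph with $2mr^{\beta-4}$ vertices.

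### 6.1. A Graph of Lines and Planes

Take *address variables* $a_1,\dots,a_m$. Name $2r$ of their states by the pairs in $\{0,1\}\times[r]$. Coordinates are read modulo $m$, and the index $\tau$ below is read modulo $2m$.

Let $c_0$ be the zero vector in $\{0,1\}^m$, and obtain $c_\tau$ from $c_{\tau-1}$ by flipping coordinate $\tau$. This is a cycle through $2m$ distinct vectors, and $c_{\tau+m}$ is the complement of $c_\tau$. For $\xi\in[r]^m$ define the contexts
$$\ell(\tau,\xi)=\{a_i=(c_{\tau,i},\xi_i): i\ne\tau\},\qquad v(\tau,\xi)=\{a_i=(c_{\tau,i},\xi_i): i\ne\tau,\tau+1\},$$
called *lines* and *planes*. Each of them determines its index $\tau$ modulo $2m$.

Let $\Gamma=(V,E)$ be the directed graph whose vertices are the planes and whose edges are the lines, with $\ell(\tau,\xi)$ going from $v(\tau-1,\xi)$ to $v(\tau,\xi)$. This is well defined because neither endpoint depends on $\xi_\tau$. We have $|V|=2mr^{m-2}$ and $|E|=2mr^{m-1}$, and every vertex has both entering and leaving edges.

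**Lemma 2.** *Two distinct lines are compatible if and only if the head of one is the tail of the other. No three distinct lines are pairwise compatible.*

*Proof.* Distinct lines omitting the same variable are incompatible. Suppose that $\ell(\tau,\xi)$ and $\ell(\tau',\xi')$ omit different variables and are compatible. Their union gives every address variable a named state. The first entries of these states form a vector in $\{c_{\tau-1},c_\tau\}\cap\{c_{\tau'-1},c_{\tau'}\}$, so $\tau'=\tau\pm1$.

For $\tau'=\tau+1$, the lines are compatible exactly when $\xi$ and $\xi'$ agree outside $\{\tau,\tau+1\}$, that is, when $v(\tau,\xi)=v(\tau,\xi')$. The last claim holds because distinct compatible lines have indices of opposite parity. ∎

### 6.2. Stagings That Label the Graph

Let $L$ consist of the address variables, one variable $w$, and disjoint nonempty sets $L_v$ of further variables for $v\in V$. A *labeling* $\varphi$ chooses $\varphi(v)\in L_v$ for each $v$. For a line $\ell$ from $v$ to $v'$, the *targets* on $\ell$ are the contexts
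$$T(\ell,y,y')=\ell\cup\{y=1,\ y'=2,\ w=1\},\qquad y\in L_v,\ y'\in L_{v'}.$$
Each has size exactly $\beta$. The *targets of $\varphi$* are the $|E|$ contexts $T(\ell,\varphi(v),\varphi(v'))$.

**Lemma 3.**

1. *A set of pairwise incompatible targets has at most one target on each line. If it has one on every line, then it is the set of targets of a labeling.*
2. *For every labeling $\varphi$, some $\mathbf s_\varphi\in\mathcal S_{L,\beta}$ contains all targets of $\varphi$.*

*Proof.* Two targets on the same line are compatible, which gives the first claim. Suppose that $\ell$ enters $v$ and $\ell'$ leaves $v$. These lines are compatible and their other endpoints are distinct. So targets on them can be incompatible only if they use the same variable of $L_v$. Since $v$ has entering and leaving edges, a pairwise incompatible set with a target on every line uses a single variable of $L_v$. This proves part 1.

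For part 2, put $B_\ell=\ell\cup\{\varphi(v)=1,\varphi(v')=2\}$ when $\ell$ goes from $v$ to $v'$. Start with the staging whose members are the full assignments $h$ of the address variables. By Lemma 2, each $h$ contains at most two lines. If it contains two, then one enters and the other leaves a common vertex $v$. If it contains one, let $v$ be either endpoint.

In both cases split $h$ by $\varphi(v)$. Then, for each line $\ell\subseteq h$, take the branch compatible with $B_\ell$ and split it by the label of the other endpoint of $\ell$. When there are two lines, these are the different branches $\varphi(v)=1$ and $\varphi(v)=2$.

The result is a staging with members of size at most $m+2=\beta$. It contains $h\cup B_\ell$ whenever $\ell\subseteq h$. For each $\ell$, these $d$ members partition the stage of $B_\ell$. Replace them by $B_\ell$, and split $B_\ell$ by $w$. ∎

Supplement C derives Theorem 2 from the connectivity of $\Gamma$. Supplement D constructs samples whose scores reward a prescribed set of targets, and proves Theorem 3.

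## 7. Discussion

RMS identify enumeration as the obstacle to using larger contexts. For large state spaces, Theorems 2 and 3 show that the scores themselves become hard, however the stagings are enumerated. Theorem 1 shows that the length of the list still overstates the exponent by a factor of order $d^3$ for each fixed $\beta\ge4$.

Our matching bounds concern monotone circuits for $M$. We do not know whether the algorithm for $Z$ can be made free of subtraction. For unrestricted algorithms, Theorem 3 shows that time $f(d)N^{o(d)}$ on inputs of size $N$, at any fixed $\beta\ge5$, would give an algorithm for $k$-Clique with exponent $o(k)$. This corresponds to our upper bound at $\beta=5$ and leaves a gap for $\beta\ge6$. For applications, the most useful next step would be to find the smallest exponents for $\beta=3$ and $\beta=4$.

---

# Supplement

Sections A, B, C and D prove Theorems 4, 1, 2 and 3, respectively.

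## A. Covers of Entangled Stagings

Fix $\beta\ge4$ and an entangled $\mathbf s\in\mathcal S_{L,\beta}$. All members and closed contexts in this section are those of $\mathbf s$. In particular, they have size at most $\beta$.

Give each variable $e$ an independent random *mark*. The mark is each of the symbols $\ast,\circ,\times$ with probability $1/4$, and each state $j\in[d_e]$ with probability $1/(4d_e)$. A context *fits* if, for each of its literals $e=j$, the mark of $e$ is $\ast$, $\circ$ or $j$. Let $\operatorname{star}(D)$ be the set of variables of $D$ that are marked $\ast$, and put
$$\mathcal D=\{\operatorname{star}(D): D\text{ is closed and fits}\}\setminus\{\emptyset\}.$$

A set $Y\subseteq L$ is *selected* if it contains some set in $\mathcal D$ and intersects every set in $\mathcal D$. Two disjoint sets cannot both be selected. We will show that every pair of variables used by a common member is selected with probability at least
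$$p=4^{-(2\beta-1)}d^{-(\beta-4)}.$$

Fix such a pair $Y=\{x,y\}$. A context *touches* $Y$ if it uses $x$ or $y$. For a context $\sigma$ not touching $Y$, write $\sigma[u,v]=\sigma\cup\{x=u,y=v\}$.

- A context $\sigma$ is a *base* if it does not touch $Y$ and $\sigma[u,v]\in\mathbf s$ for some $u,v$.
- A context $\kappa$ is a *pencil with axis* $e\notin\operatorname{var}(\kappa)$ if $\kappa\cup\{e=j\}$ is a base for every $j\in[d_e]$.

At least one base exists. Bases have size at most $\beta-2$, and pencils have size at most $\beta-3$.

**Lemma 4.** *Let $\kappa$ be a base or a pencil. Let $D$ be a closed context that is compatible with $\kappa$ and does not touch $Y$. Then $D$ is not a member, and it uses only variables of $\kappa$ and, for a pencil, the axis.*

*Proof.* If $\kappa$ is a base, put $\sigma=\kappa$. If it is a pencil with axis $e$, choose $j$ so that $\sigma=\kappa\cup\{e=j\}$ is compatible with $D$. Then $D$ is compatible with a member $\sigma[u,v]$. Since $D$ is closed, it is contained in this member, and hence in $\sigma$. A proper subset of a member is not a member. ∎

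**Lemma 5.** *Let $\kappa$ be a base or a pencil. Let $D$ be a closed context that is compatible with $\kappa$ and touches $Y$. There is an event $\mathcal E(\kappa,D)$ of probability at least*
$$4^{-(2\beta-1)}\prod_{e\in\operatorname{var}(\kappa\cap D)}d_e^{-1}$$
*on which $Y$ is selected and each variable of $\kappa\cap D$ is marked with its state in $\kappa$.*

*Proof.* The event prescribes the following marks:

- $\ast$ for $x$ and $y$;
- the state given by $\kappa$ for each variable of $\kappa\cap D$;
- $\times$ for the other variables of $\kappa$;
- $\circ$ for the variables of $D$ outside $Y\cup\operatorname{var}(\kappa)$, and for the axis if $\kappa$ is a pencil.

These prescriptions are consistent. They concern at most $2+(\beta-2)+(\beta-1)=2\beta-1$ variables, which gives the probability bound.

On this event $D$ fits, and $\operatorname{star}(D)$ is a nonempty subset of $Y$. Now let $D'$ be any closed context that fits. The marks on $\operatorname{var}(\kappa)$ force $D'$ to be compatible with $\kappa$. If $D'$ touches $Y$, then $\operatorname{star}(D')$ intersects $Y$. If it does not, then $\operatorname{star}(D')=\emptyset$ by Lemma 4. Hence $Y$ is selected. ∎

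If some pair in Lemma 5 has $|\kappa\cap D|\le\beta-4$, then $Y$ is selected with probability at least $p$. It remains to treat the case in which
$$|\kappa\cap D|\ge\beta-3\quad\text{for all }\kappa\text{ and }D\text{ as in Lemma 5.}\tag{3}$$

**Lemma 6.** *If (3) holds, then there are no pencils, and every base has size exactly $\beta-2$.*

*Proof.* Otherwise there is a base or pencil $\kappa$ with $|\kappa|\le\beta-3$. By (3), every closed context that is compatible with $\kappa$ and touches $Y$ contains $\kappa$. Some member is compatible with $\kappa$, and by Lemma 4 all such members touch $Y$. So $\kappa$ is closed, it is not a member, and $|\kappa|=\beta-3\ge1$.

Since $\mathbf s$ is entangled, there is a closed $D$ with $\kappa\not\subseteq D$ and $D\cup\kappa\in\mathbf s$. The member $D\cup\kappa$ touches $Y$, so $D$ does too. Then $D$ contains $\kappa$, a contradiction. ∎

**Lemma 7.** *Suppose that (3) holds, and let $\sigma$ be a base. There is a variable $e\notin\operatorname{var}(\sigma)\cup Y$ such that, for every $j\in[d_e]$, replacing some literal of $\sigma$ by $e=j$ gives a base.*

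*Proof.* By (3) and Lemma 6, two distinct compatible bases have size $\beta-2$ and share $\beta-3$ literals. So it suffices to find $e\notin\operatorname{var}(\sigma)\cup Y$ such that each literal $e=j$ lies in a base compatible with $\sigma$.

Suppose that there is no such $e$. For each variable outside $\operatorname{var}(\sigma)\cup Y$, choose a literal on it that lies in no base compatible with $\sigma$. Adding these literals to $\sigma$ gives an assignment $h$ of $L\setminus Y$, and $\sigma$ is the only base contained in $h$.

Let $\mathcal R$ be the set of members compatible with $h$. All of them touch $Y$, by Lemma 4. A member of $\mathcal R$ using $x$ but not $y$ would be compatible with any member of $\mathcal R$ using $y$ but not $x$. By symmetry we may therefore assume that all members of $\mathcal R$ use $x$. Those that also use $y$ have the form $\sigma[u',v']$.

Choose $u,v$ with $\sigma[u,v]\in\mathbf s$. For any $v'$, the member whose stage contains the outcome $h[u,v']$ uses $y$, since otherwise its stage would also contain $h[u,v]$. Thus $\sigma[u,v']\in\mathbf s$ for all $v'$. We define a nontrivial closed context $K$ in two cases.

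- (a) If all members of $\mathcal R$ use $y$, then every $\sigma[u',v']$ is a member. Put $K=\sigma$.
- (b) If some $C\in\mathcal R$ does not use $y$, put $K=\sigma\cup\{x=u\}$.

Since $\mathbf s$ is entangled, there is a closed $D$ with $K\not\subseteq D$ and $D\cup K=\sigma[u',v']$ for some $u',v'$. Clearly $D$ uses $y$, and in case (a) it uses $x$. It also uses $x$ in case (b). Otherwise $D\subseteq\sigma\cup\{y=v'\}$ would be compatible with $C$ without being contained in $C$, although $D$ is closed.

Hence $D=\kappa[u',v']$ for a proper subset $\kappa$ of $\sigma$. By (3), $|\kappa|=\beta-3$. So $D$ is a closed context of size $\beta-1$, and it is not a member because it is a proper subset of one.

Each member compatible with $D$ therefore adds exactly one literal to $D$. These members are pairwise incompatible, so the added literals are on a single variable. Their stages cover that of $D$, so all states of this variable occur. Thus $\kappa$ is a pencil, contradicting Lemma 6. ∎

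**Lemma 8.** *The pair $Y$ is selected with probability at least $p$.*

*Proof.* We may assume (3). Applying Lemma 7 to any base gives a variable $e$ and bases $\sigma_j$ containing $e=j$, one for each $j\in[d_e]$.

Apply Lemma 7 again, to $\sigma_j$. If the replaced literal were $e=j$ for every state of the new variable, then $\sigma_j\setminus\{e=j\}$ would be a pencil. By Lemma 6 this is impossible. So some base $\sigma_j'$ is compatible with $\sigma_j$ and shares exactly $\beta-3$ literals with it, one of which is $e=j$.

Let $D_j$ be a member of the form $\sigma'_j[u,v]$. By Lemma 5, the event $\mathcal E(\sigma_j,D_j)$ has probability at least $p/d_e$, and on it $e$ is marked $j$. These $d_e$ events are disjoint, and $Y$ is selected on each of them. ∎

*Proof of Theorem 4.* Take a maximal family of disjoint pairs of variables, each used by a common member. At most one of these pairs is selected, so by Lemma 8 there are at most $1/p$ of them. Their union is a cover by maximality. Its size is at most $2/p=\frac12 16^\beta d^{\beta-4}$. ∎

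## B. Score Computations

*Proof of Theorem 1.* For $\beta=2$ we use the classification proved in the Supplement of RMS. Every staging other than $\top$ is obtained by splitting $\emptyset$ by some variable $x$, and then splitting each branch by at most one further variable. The root $x$ is unique, except for the staging by all outcomes of a pair $\{x,y\}$, which has two roots. Hence
$$Z=z_\emptyset+\sum_{x}\prod_{u}\Big(z_{x=u}+\sum_{y\ne x}\prod_v z_{x=u,y=v}\Big)-\sum_{\{x,y\}}\prod_{u,v}z_{x=u,y=v}.$$
For $M$, omit the last sum and replace addition by maximum. For $\beta=1$, omit all terms involving $y$. This proves part 1.

Now let $\beta\ge3$. A staging in $\mathcal S_{L,\beta}$ uses at most $\beta d^\beta$ variables, and its coarsenings use no others. So its Möbius value, and whether it is entangled or irreducible, depend only on its shape. Step 1 of Algorithm 1 therefore takes time depending only on $\beta$ and $d$.

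Fix $K$ and a shape occurring in (1). Represent the shape by a staging $\mathbf t$ with set of used variables $U$ and smallest cover $H\subseteq U$. Let $g$ be the number of permutations of $U$ that preserve $\mathbf t$ and the numbers of states. The shape contributes
$$\frac{\mu(\mathbf t)}{g}\sum_{\psi}\prod_{C\in\mathbf t}Z(K\cup\psi(C))$$
to the sum in (1). Here $\psi$ ranges over the injections $U\to L\setminus\operatorname{var}(K)$ that preserve the numbers of states.

Enumerate the at most $n^{|H|}$ restrictions of $\psi$ to $H$. For each restriction, the product has the form $F_0\prod_{x\in U\setminus H}F_x(\psi(x))$, because $H$ is a cover. Number the remaining available variables $1,\dots,n'$. For $W\subseteq U\setminus H$, let $P(j,W)$ be the sum of $\prod_{x\in W}F_x(\psi(x))$ over the admissible injections $W\to[j]$. Then
$$P(j,W)=P(j-1,W)+\sum_{x\in W:\ d_x=d_j}P(j-1,W\setminus\{x\})\,F_x(j).$$
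So $P(n',U\setminus H)$ takes $O(n)$ operations, with a constant depending on $\beta$ and $d$.

There are at most $(nd+1)^\beta$ contexts $K$. The total number of operations is thus at most
$$f(\beta,d)\,n^{\beta+1+\eta},\tag{4}$$
where $\eta$ is the largest value of $|H|$ among the shapes used. For $\beta\ge4$, Theorem 4 gives $\beta+1+\eta\le16^\beta d^{\beta-4}$. For $\beta=3$, apply Theorem 4 through the inclusion $\mathcal S_{L,3}\subseteq\mathcal S_{L,4}$.

To evaluate (2), use only irreducible shapes, replace addition by maximum, and drop the factor $\mu(\mathbf t)/g$ and all empty terms. The result is a monotone circuit. Tracing its maximizing choices gives an optimal staging. ∎

The CS-BDeu weights are rational numbers of polynomial bit length. All intermediate values above are sums or maxima of products of at most $d^\beta$ weights, up to the coefficients $\mu(\mathbf t)/g$. So for a given sample, the operation counts yield polynomial time when $\beta\le2$, and fixed-parameter tractability in $d$ when $\beta\le4$.

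## C. The Circuit Lower Bound

We use the notation of Section 6. For $F\subseteq E$, let $\partial F$ be the set of vertices incident with both $F$ and $E\setminus F$.

**Lemma 9.** *If $|E|/3\le|F|\le2|E|/3$, then $|\partial F|\ge r^{m-2}/4$.*

*Proof.* Choose $\tau\in\mathbb Z_{2m}$, vectors $\xi,\xi'\in[r]^m$ and $J\in\{m,\dots,3m-1\}$, all independently and uniformly. Obtain $\xi^{(j)}$ from $\xi$ by copying coordinates $\tau,\dots,\tau+j-1$ from $\xi'$. Put
$$\ell_j=\ell(\tau+j,\xi^{(j)})=\ell(\tau+j,\xi^{(j+1)}).$$
The lines $\ell_j$ and $\ell_{j+1}$ share the vertex $v(\tau+j,\xi^{(j+1)})$, which is uniform on $V$ for each fixed $j$.

The lines $\ell_0=\ell(\tau,\xi)$ and $\ell_J=\ell(\tau+J,\xi')$ are independent and uniform on $E$. So with probability at least $4/9$ exactly one of them is in $F$. In that case one of the first $3m$ shared vertices is in $\partial F$. Hence $4/9\le3m|\partial F|/(2mr^{m-2})$, which gives $|\partial F|\ge\frac8{27}r^{m-2}$. ∎

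*Proof of Theorem 2.* Expand a monotone circuit formally by distributivity, and say that a gate *generates* the monomials in its expansion. Identify a staging $\mathbf s$ with the monomial $\prod_{C\in\mathbf s}z_C$.

We first check that the output generates exactly the stagings in $\mathcal S_{L,\beta}$. For $Z$ this holds because nothing cancels. For $M$, substitute $z_C=e^{\lambda\theta_C}$ with arbitrary real $\theta_C$, take logarithms, divide by $\lambda$, and let $\lambda\to\infty$. It follows that the generated exponent vectors and those of the stagings have the same convex hull. The latter are $0/1$ vectors. So they are all vertices of this hull, and they are its only integer points. The two sets therefore coincide.

Take $r=\lfloor d/2\rfloor$, and give each $L_v$ exactly $q=\lfloor(n-m-1)/|V|\rfloor$ variables. Any leftover variables play no role. For each of the $q^{|V|}$ labelings $\varphi$, fix a derivation of the monomial $\mathbf s_\varphi$ in the circuit. By Lemma 3, this monomial contains exactly $|E|$ targets.

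Descend from the output along the derivation. At each product gate, follow a factor containing at least half of the current targets. Stop as soon as at most $2|E|/3$ targets remain. We reach a gate $g_\varphi$ and a factorization $\mathbf s_\varphi=A_\varphi B_\varphi$, where $A_\varphi$ is generated by $g_\varphi$ and contains between $|E|/3$ and $2|E|/3$ targets. If $g_\varphi$ generates any other monomial $A$, then the output generates $AB_\varphi$.

Fix $\varphi$, and let $F$ be the set of lines carrying the targets in $A_\varphi$. Suppose that $g_\psi=g_\varphi$. Then $A_\psi B_\varphi$ and $A_\varphi B_\psi$ are both stagings. Together they contain $2|E|$ targets, so by Lemma 3 each has exactly one on every line.

The targets in $A_\psi B_\varphi$ are thus those of $\psi$ on $F$ and those of $\varphi$ on $E\setminus F$. By Lemma 3 they belong to a single labeling, so $\psi$ and $\varphi$ agree on $\partial F$.

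By Lemma 9, any one gate is $g_\psi$ for at most $q^{|V|-r^{m-2}/4}$ labelings $\psi$. The circuit therefore has at least $q^{r^{m-2}/4}$ gates. Since $m-2=\beta-4$ and $q=\Omega(n)$, the theorem follows. ∎

**Corollary 1.** *For $\beta\ge5$ and $d\ge2$, there is an irreducible staging on variables with $d$ states, with members of size at most $\beta$, all of whose covers have size at least $\frac14\lfloor d/2\rfloor^{\beta-4}-\beta-1$.*

*Proof.* The monotone circuit for $M$ in Section B uses only irreducible shapes. Compare its size (4) with Theorem 2 as $n\to\infty$. ∎

## D. Hardness for Scores Computed from Data

For a set $\mathcal F$ of contexts, let $\operatorname{opt}(\mathcal F)=\max_{\mathbf s\in\mathcal S_{L,\beta}}|\mathbf s\cap\mathcal F|$.

**Lemma 10.** *Fix $\beta\ge1$ and $\alpha$. Let $\mathcal F$ be a nonempty set of contexts of size exactly $\beta$, on $n$ variables with $d$ states each, where $d$ is a power of two. In time polynomial in $n$ and $d$, one can construct a sample of a binary $X_0$ and $n$ variables with $2d$ states each, with the following property. From any number within a factor of two of its value $M$, or of its local order score, $\operatorname{opt}(\mathcal F)$ can be computed in polynomial time.*

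*Proof.* We attach a bit to each state, construct a sample in which $X_0$ is biased only in copies of the contexts in $\mathcal F$, and estimate the scores.

*Lifts.* Give each variable the state space $[d]\times\{0,1\}$. For an original context $C$ and $b\in\{0,1\}^{\operatorname{var}(C)}$, obtain $C^b$ by replacing each literal $x=u$ by $x=(u,b_x)$. Call $C^b$ a *lift* if $C\in\mathcal F$.

Among the stagings of the new space with members of size at most $\beta$, the largest number of lifts is $2^\beta\operatorname{opt}(\mathcal F)$. To attain this number, replace each member $C$ of an optimal original staging by all the contexts $C^b$.

Conversely, take any such staging of the new space, and restrict it to the outcomes having a uniformly random vector of bits. This gives an original staging in $\mathcal S_{L,\beta}$. Each lift survives with probability $2^{-\beta}$, and the surviving lifts become distinct elements of $\mathcal F$. Taking expectations gives the upper bound.

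*The sample.* Identify the new state space with a vector space over $\mathbb F_2$. Let $Q$ be the least power of two with $Q\ge\max(n,2d)$. Evaluate each polynomial of degree less than $\beta$ over $\mathbb F_Q$ at $n$ fixed distinct points. Apply a fixed $\mathbb F_2$-linear surjection from $\mathbb F_Q$ onto the state space to each value. By interpolation, the resulting list $\mathcal A$ of $Q^\beta$ outcomes is uniform on any $\beta$ variables, as in the construction of Joffe (1974). The same holds for each translate of $\mathcal A$.

For each lift $C^b$, let $o(C,b)$ be the outcome that satisfies $C^b$ and is zero on all other variables. For each entry $a$ of $\mathcal A$, include the outcome $o(C,b)+a$ twice, once with $X_0=0$ and once with $X_0=1$. The one exception is the entry coming from the zero polynomial. For that entry, both observations have $X_0$ equal to the parity of $b$.

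There are $N=2^{\beta+1}|\mathcal F|Q^\beta$ observations. A context $K$ with $|K|\le\beta$ is satisfied by exactly $N_K=N(2d)^{-|K|}$ of them. Among these, the number with $X_0=0$ minus the number with $X_0=1$ is
$$2\sum_{C\in\mathcal F}\ \sum_{b:\ o(C,b)\text{ satisfies }K}(-1)^{\sum_x b_x}.$$
If $K$ misses a variable of $C$, the inner sum cancels by flipping the bit of that variable. Otherwise $\operatorname{var}(K)=\operatorname{var}(C)$, and $o(C,b)$ satisfies $K$ exactly when $K=C^b$. So the difference is $\pm2$ if $K$ is a lift, and $0$ otherwise. The final sample consists of $R$ copies of these observations, with $R$ chosen below.

*The scores.* Put $\nu=N(2d)^{-\beta}\ge4$. Let $\gamma$ be $\nu$ times the Kullback–Leibler divergence of a Bernoulli$(\frac12+\frac1\nu)$ distribution from a Bernoulli$(\frac12)$ distribution. Pinsker's inequality gives $\gamma\ge2/\nu$. The maximized log-likelihood of $X_0$ in context $K$ is
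$$\lambda_K=-RN_K\log2+R\gamma\cdot\mathbf 1[K\text{ is a lift}].$$

The weight $z_K$ is the average of the likelihood under a Beta$(\delta,\delta)$ prior, where $\delta=\alpha(2d)^{-|K|}/2\ge\alpha/(2N)$. Hence $\log z_K\le\lambda_K$.

For a lower bound, note that the maximizer $\hat\theta$ lies in $[1/4,3/4]$. On the interval $[\hat\theta,\hat\theta+1/(8RN)]$, the log-likelihood has derivative at most $8RN$ in absolute value, so it is at least $\lambda_K-1$. The prior density there is at least $10^{-\alpha}\delta/2$. Indeed, $\theta(1-\theta)\ge1/10$ on this interval, and log-convexity of the gamma function gives
$$\frac{\Gamma(2\delta)}{\Gamma(\delta)^2}=\frac\delta2\cdot\frac{\Gamma(2\delta+1)}{\Gamma(\delta+1)^2}\ge\frac\delta2.$$
Therefore $\log z_K=\lambda_K+O(\log(RN))$, with a constant depending only on $\alpha$.

Let $\Lambda=(2nd+1)^\beta$, which bounds the number of contexts of size at most $\beta$. Each staging has at most $\Lambda$ members, and there are at most $2^\Lambda$ stagings. The counts $N_K$ of the members of a staging sum to $N$, and the index $i$ in the local order score is at most $n+1$. So the logarithms of $M$ and of the local order score both have the form
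$$-RN\log2+2^\beta R\gamma\operatorname{opt}(\mathcal F)+O(\Lambda\log(RN)).$$
An approximation factor of two is absorbed in the error term.

The quantities $N$, $\Lambda$ and $1/\gamma$ are polynomially bounded in $n$ and $d$. So a polynomially large $R$ makes the error smaller than $R\gamma/3$, and rounding recovers $\operatorname{opt}(\mathcal F)$. ∎

*Proof of Theorem 3.* An optimal staging gives $M$ in polynomial time. By Lemma 10, it therefore suffices to prove hardness of computing $\operatorname{opt}(\mathcal F)$.

*The case $\beta=3$.* A *directed cut* of a digraph is the set of arcs leaving some vertex set $S$. Computing the largest size of a directed cut is NP-hard. Indeed, replacing each edge of a graph by two opposite arcs gives a reduction from Max-Cut (Garey, Johnson and Stockmeyer, 1976). This largest size is also the largest size of a set of arcs in which no head is also a tail.

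Given a digraph $G$, form $G'$ by replacing each arc by a directed path of length three. Once $S$ is fixed on the original vertices, each such path can contribute one arc to the cut. It can contribute two exactly when it starts in $S$ and ends outside $S$, and it never contributes three. So the largest directed cut of $G'$ exceeds that of $G$ by the number of arcs of $G$.

Let $W_1$ be the original vertices, and let $W_2$ and $W_3$ be the first and second inner vertices of the paths. Every arc of $G'$ goes from some $W_i$ to $W_{i+1}$, with indices modulo $3$. Take four variables $a_1,a_2,a_3,w$ with $d$ states, where $d$ is the least power of two exceeding the number of vertices of $G'$. Identify $W_i$ with a set of states of $a_i$.

For each arc $u\to v$ with $u\in W_i$, put the context $\{a_i=u,\ a_{i+1}=v,\ w=1\}$ into $\mathcal F$. Two distinct contexts in $\mathcal F$ are compatible exactly when the head of one arc is the tail of the other.

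Every pairwise incompatible subset of $\mathcal F$ extends to a staging in $\mathcal S_{L,3}$. To see this, split each corresponding context $\{a_i=u,a_{i+1}=v\}$ by $w$, and add the uncovered assignments of $a_1,a_2,a_3$. Hence $\operatorname{opt}(\mathcal F)$ is the largest size of a directed cut of $G'$.

*The case $\beta=5$.* We reduce from $k$-Clique, which is W[1]-hard (Downey and Fellows, 1995). Given a graph $G$, use Section 6 with $m=3$ and $r=k$. Let $d$ be the least power of two with $d\ge2k$, and let each $L_v$ be a copy of the vertex set of $G$.

There are $k$ planes $v_1,\dots,v_k$ of index $0$, determined by $\xi_2$. There are $k$ planes $v'_1,\dots,v'_k$ of index $1$, determined by $\xi_3$. One line goes from each $v_i$ to each $v_j'$. On this line, put $T(\ell,y,y')$ into $\mathcal F$ in the following cases:

- $i=j$, and $y,y'$ are copies of the same vertex of $G$;
- $i\ne j$, and $y,y'$ are copies of adjacent vertices of $G$.

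On all other lines, put every target into $\mathcal F$. By Lemma 3, $\operatorname{opt}(\mathcal F)=|E|$ exactly when some labeling has all its targets in $\mathcal F$. This happens exactly when $G$ has a clique of size $k$. The variables in the sample from Lemma 10 have $2d<8k$ states.

*Larger $\beta$.* To increase $\beta$ by one in either construction, add a new variable $x$, and add the literal $x=1$ to every context in $\mathcal F$. The upper bounds on $\operatorname{opt}(\mathcal F)$ used only pairwise incompatibility, which is unchanged. Each staging constructed above extends by adding $x=1$ to its members and adjoining the members $\{x=j\}$ for $j\ne1$. Repeating this step proves both parts, with $n=\beta+1$ in part 1. ∎
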